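\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Four Moments of the Score Make\\ Adversarially Robust Generalization Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

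\begin{abstract}
Schmidt et al.\ showed that for two Gaussian classes in $d$ dimensions, one sample can suffice for standard accuracy, while every learner has $\ell_\infty$-robust error near $1/2$ or higher until it has seen order $\eps^2\sqrt d/\log d$ samples. We strengthen this theorem by weakening its hypothesis and sharpening its conclusion. The lower bound holds for every noise distribution whose score (the gradient of the log-density) has bounded fourth moments. For i.i.d.\ noise coordinates of finite variance, we determine the sample threshold including its leading constant. Below a quarter of this threshold, every accurate classifier has robust error close to one, and the fraction $1/4$ is optimal. The exponent four is also optimal: we characterize the log-concave noises with i.i.d.\ coordinates for which the lower bound holds. Finally, for smooth sub-Gaussian noise and an arbitrary norm, the Gaussian width of the perturbation set determines the robust sample complexity up to a factor $\log^2 d$.
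\end{abstract}

\section{Introduction}
Accurate classifiers can often be fooled by small changes to their inputs \cite{Szegedy}. Schmidt, Santurkar, Tsipras, Talwar, and M\k{a}dry \cite{SSTTM} gave a statistical explanation. In their model, a point with label $y\in\{\pm1\}$ is $x=y\theta+\sigma\xi$, where the unknown vector $\theta$ and the noise $\xi$ are standard Gaussians in $\R^d$ and $\sigma=c_0d^{1/4}$. For small $c_0$, one sample gives a classifier with high standard accuracy. Their main theorem \cite[Theorem 6]{SSTTM} states that nevertheless, against perturbations of $\ell_\infty$-norm $\eps$, every learner has expected robust error at least $(1-1/d)/2$ as long as $n\le c\,\eps^2\sqrt d/\log d$.

The Gaussian case is by now well understood. Bhagoji, Cullina, and Mittal \cite{BCM} found a formula for the optimal robust error, and Dan, Wei, and Ravikumar \cite{DWR} found minimax rates for the excess robust error. All of these results depend on the noise being Gaussian. The argument of \cite{SSTTM} uses that the posterior of $\theta$ is a translate of a symmetric distribution, so that the adversary can erase what the learner knows by undoing the translation. For other noise, the data also change the shape of the posterior, and a non-linear classifier might exploit this. Indeed, the gap disappears in a second, binary model studied in \cite{SSTTM}. This leads to our main question:
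\begin{quote}
\emph{For which noise distributions does robustness require more data, and how badly must a learner fail when it has too few samples?}
\end{quote}

The answer depends on the \emph{score} $s=\nabla\log p$ of the noise density $p$. We prove one inequality that bounds the robust error of every learner in terms of a sum of $n$ independent copies of the score. It implies that the lower bound of \cite{SSTTM} holds whenever the one-dimensional projections of the score have bounded fourth moments. The noise may be skewed, heavy-tailed, or compactly supported, and its coordinates may be dependent. If the coordinates are i.i.d.\ with finite variance and Fisher information $J$, the robust sample complexity is $(1+o(1))\,n^\star$, where
\[
n^\star=\frac{\eps^2\sigma^2}{J\log d}.
\]
The number four cannot be lowered. For i.i.d.\ log-concave coordinates, we give a necessary and sufficient condition for a lower bound of order $\sqrt d/\log d$. When the condition fails, every exponent of $d$ between $0$ and $1/2$ can occur.

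We also strengthen the conclusion. Robust error $1/2$ is attained by a constant classifier, and Schmidt et al.\ asked whether an \emph{accurate} classifier trained on too few samples must be vulnerable on almost all inputs. We show that this is so for $n\le n^\star/4$, and that it fails for $n\ge(1+\eta)n^\star/4$ with any fixed $\eta>0$. Finally, the same inequality applies to arbitrary norms, for which it gives the robust sample complexity up to a factor $\log^2d$. Together these results address three of the directions listed in \cite[Section 7]{SSTTM}: other distributions, stronger lower bounds, and other perturbation sets.

\subsection{A motivating example: Sums of uniform variables}
\label{sec:example}
Let the noise coordinates be independent, each a sum of $k$ independent copies of a uniform variable, normalized to mean zero and variance one. Keep $\theta$ and $\sigma$ as above and fix $\eps>0$. For every $k$, one sample suffices for standard accuracy. Our results give the following robust sample complexities as $d\to\infty$, where $J_k$ is the Fisher information of one coordinate.
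\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cccc}
Number of summands & $k=1$ & $k=2$ & $k=3$ & $k\ge4$\\ \hline
Robust sample complexity & $1$ & $O(1)$ & $\Theta(d^{1/4})$ & $(1+o(1))\,\eps^2\sigma^2/(J_k\log d)$
\end{tabular}
\end{center}
The densities for $k=3$ and $k=4$ are both bell-shaped, log-concave, and continuously differentiable, and both have finite Fisher information. Yet their robust sample complexities differ by a power of the dimension.

\subsection{Outline of the paper}
Section~\ref{sec:results} states our results. Section~\ref{sec:lower} presents the inequality behind all the lower bounds, and Section~\ref{sec:upper} describes the matching learners. Related work and open questions follow. The appendices contain the proofs.

\section{Theoretical Results}
\label{sec:results}
We begin with lower bounds for general noise. We then specialize to independent coordinates, where we can show that the constant and the moment condition are optimal, and finish with other norms. Throughout, $d\ge2$, $n\ge1$, and logarithms are natural.

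\subsection{The location model}
\begin{definition}[Location model]
Let $\theta\in\R^d$, let $\sigma>0$, and let $\nu$ be a distribution on $\R^d$. A sample from the location model is a pair $(x,y)$ with $x=y\theta+\sigma\xi$, where $y$ is uniform on $\{\pm1\}$ and $\xi\sim\nu$ is independent of $y$.
\end{definition}

It will be useful to track the two classes separately.

\begin{definition}[Robust error]
Let $B\subset\R^d$ be an origin-symmetric convex body and let $\eps\ge0$. For a classifier $f:\R^d\to\{\pm1\}$, put
\[
R^{\pm}_\eps=R^\pm_\eps(f;\theta)=\PP_\xi\big[\,\exists\,u\in B:\ f(\pm\theta+\sigma\xi+\eps u)\ne\pm1\,\big].
\]
The robust error is $R_\eps=(R_\eps^++R_\eps^-)/2$, and $R_0$ is the standard error.
\end{definition}

A \emph{learner} maps $n$ independent samples $(x_j,y_j)$ to a classifier. It may know everything except $\theta$.\footnote{We require the prediction to be a Borel function of the samples and the test point. The events above are then analytic, so their probabilities are defined. Our lower bounds extend to randomized learners by conditioning on the random seed.} Unless stated otherwise, we work in the setting of \cite[Theorem 6]{SSTTM}:
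\[
\theta\sim\N(0,\Id),\qquad \sigma=c_0d^{1/4}\ \text{ for a fixed }c_0>0,\qquad B=[-1,1]^d .
\]
Expected errors are taken over $\theta$ and the training samples.

\begin{definition}[Score]
The noise $\nu$ is \emph{regular} if it has a density $p$ with an integrable weak gradient, i.e., $p\in W^{1,1}(\R^d)$. Its score is $s=\nabla p/p$, with $s=0$ where $p=0$.
\end{definition}

We call a random vector $X$ \emph{$L$-sub-Gaussian} if $\E e^{\ip{u,X}}\le e^{L\norm{u}_2^2/2}$ for all $u$.

\paragraph{Standard generalization.}
Without an adversary, two moments of the noise are enough. The \emph{mean classifier} is $x\mapsto\sgn\ip{w,x}$ with $w=\frac1n\sum_jy_jx_j$. The following is a routine extension of \cite[Theorem 4]{SSTTM}.

\begin{theorem}
\label{thm:standard}
If $\nu$ has mean zero and covariance at most $\Id$, then the mean classifier satisfies
\[
\E R_0\le \frac{c_0^4}{n}+\frac{2+2\sigma^2}{d}.
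\]
\end{theorem}

So for small $c_0$ and large $d$, one sample gives error below $1\%$. The error vanishes when $n$ and $d$ both tend to infinity.

\paragraph{Robust generalization.}
We let the adversary use radius $\eps_1\ge0$ on the positive class and radius $\eps_2\ge0$ on the negative class. Throughout the paper,
\[
\rho=\frac{\eps_1+\eps_2}{2}>0 .
\]
Our bounds on $\E[R^+_{\eps_1}+R^-_{\eps_2}]$ depend on the radii only through $\rho$. After exchanging the radii and averaging, each lower bound therefore also applies to $\E[R_{\eps_1}+R_{\eps_2}]$. The choice $\eps_1=\eps_2=\eps$ bounds twice the robust error. The choice $(\eps_1,\eps_2)=(\eps,0)$ bounds the sum of the robust and the standard error.

Our first lower bound has explicit constants and allows arbitrary dependence between coordinates.

\begin{theorem}
\label{thm:subg}
Let $\nu$ be regular and suppose that each coordinate $s_i(\xi)$ of the score is $L$-sub-Gaussian. Let $\sigma>0$ be arbitrary and let $0<\delta<1$. Then every learner satisfies
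\[
\E[R^+_{\eps_1}+R^-_{\eps_2}]\ge1-\delta
\qquad\text{if}\qquad
n\le\frac{\rho^2\sigma^2}{2L\log(2d/\delta)} .
\]
\end{theorem}

The main theorem of \cite{SSTTM} is the case $\nu=\N(0,\Id)$, $L=1$, $\eps_1=\eps_2$, and $\delta=1/d$. The hypothesis holds for every positive density whose score is $L$-Lipschitz. This known fact (see, e.g., \cite{CKMM}) follows by integrating $p(x+u)\ge p(x)\exp(\ip{u,s(x)}-L\norm{u}_2^2/2)$ over $x$.

Our main theorem needs only a polynomial tail bound on the score and has the optimal constant.

\begin{theorem}
\label{thm:main}
Let $\nu$ be regular. Suppose that for all coordinates $i$, all $t>0$, and all unit vectors $u$,
\[
\E\, s_i(\xi)^2\le J,\qquad \E\ip{u,s(\xi)}^2\le K,\qquad \PP[\,|s_i(\xi)|>t\,]\le Kt^{-4}.
\]
Then every learner satisfies
\[
\E[R^+_{\eps_1}+R^-_{\eps_2}]\ge1-\frac{C}{\sqrt{\log d}}
\qquad\text{if}\qquad
n\le\frac{\rho^2\sigma^2}{J\log d},
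\]
where $C$ depends only on $c_0,\rho,J$, and $K$.
\end{theorem}

All three conditions follow from a bound on $\E\ip{u,s(\xi)}^4$ over unit vectors $u$. We prove both theorems in Appendix~\ref{app:lower}.

\subsection{The product model}
\begin{definition}[Product model]
The product model is the location model in which the coordinates of $\xi$ are i.i.d.\ copies of a real random variable $\zeta$ with mean zero and variance one. The law of $\zeta$ does not depend on $d$. If this law is regular with score $s$, we put
\[
J=\E\,s(\zeta)^2\qquad\text{and}\qquad\tau(t)=\PP[\,|s(\zeta)|>t\,].
\]
Otherwise we put $J=\infty$.
\end{definition}

In this model, asymptotic notation refers to $d\to\infty$ (or $t\to\infty$) with $c_0$, the radii, and the law of $\zeta$ fixed. The coordinates of the score are independent and centered. Hence Theorem~\ref{thm:main} applies as soon as $\tau(t)=O(t^{-4})$.

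\paragraph{The sample threshold.}
The matching upper bound needs no regularity at all.

\begin{theorem}
\label{thm:upper}
In the product model, fix $\kappa>\rho^2/J$, where $1/\infty=0$. If $n\ge\kappa\sigma^2/\log d$, then there is a learner that outputs a halfspace and satisfies $\E[R^+_{\eps_1}+R^-_{\eps_2}]\to0$.
\end{theorem}

Applying Theorems~\ref{thm:main} and~\ref{thm:upper} to the pairs of radii $(\eps,0)$ and $(\eps,\eps)$ gives three phases.

\begin{corollary}
\label{cor:phases}
In the product model, suppose that $\tau(t)=O(t^{-4})$. Fix $\eps,\eta>0$ and let $n^\star=\eps^2\sigma^2/(J\log d)$.
\begin{enumerate}
\item If $n\le n^\star/4$, every learner has $\E R_\eps\ge1-\E R_0-o(1)$.
\item If $(1+\eta)n^\star/4\le n\le n^\star$, every learner has $\E R_\eps\ge1/2-o(1)$, and some learner has both $\E R_0\to0$ and $\E R_\eps\to1/2$.
\item If $n\ge(1+\eta)n^\star$, some learner has $\E R_\eps\to0$.
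\end{enumerate}
\end{corollary}

In the first phase, a learner with $99\%$ expected standard accuracy has expected robust accuracy at most $1\%+o(1)$. In the second phase, a learner can be accurate on both classes and robust on one of them. The corollary covers Gaussian noise ($J=1$), logistic noise ($J=\pi^2/9$), and Laplace noise ($J=2$). The Cram\'er--Rao inequality gives $J\ge1$, so by Theorem~\ref{thm:upper} no product model is asymptotically harder than the Gaussian one.

\paragraph{The moment condition.}
Let $N(d)$ be the smallest $n\ge1$ for which some learner has $\E R_\eps\le1\%$. A log-concave density on $\R$ is either continuous, in which case it is regular, or has a jump at an endpoint of its support.

\begin{theorem}
\label{thm:logconcave}
In the product model, let $\zeta$ have a log-concave density $p$, and fix $\eps>0$.
\begin{enumerate}
\item $N(d)=\Omega(\sqrt d/\log d)$ if and only if $p$ is continuous and $\tau(t)=O(t^{-4}\log t)$.
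\item Let $2<\alpha<4$. Then $N(d)=\Omega(d^{(\alpha-2)/4})$ if and only if $p$ is continuous and $\tau(t)=O(t^{-\alpha})$. If in addition $\tau(t)=\Theta(t^{-\alpha})$, then $N(d)=\Theta(d^{(\alpha-2)/4})$.
\item If $p$ is continuous and $\tau(t)=\Omega(t^{-2})$, then $N(d)=O(1)$. If $p$ has a jump, then $N(d)=1$ for all large $d$.
\end{enumerate}
\end{theorem}

The density of a sum of $k\ge2$ uniform variables is proportional to $r^{k-1}$ at a small distance $r$ from either endpoint. Its score has absolute value $(k-1)/r$ there and is bounded elsewhere. Thus $\tau(t)=\Theta(t^{-k})$, which gives the table in Section~\ref{sec:example}. Similarly, standardized Gamma noise with shape $\alpha>1$ has $\tau(t)=\Theta(t^{-\alpha})$, so all exponents in the second part occur.

\subsection{General perturbation sets}
The Gaussian width of $B$ is $\omega(B)=\E\max_{u\in B}\ip{u,g}$, where $g\sim\N(0,\Id)$. In the next theorem $\theta$ is deterministic, and we absorb the radius into $B$, so that the robust error is $R_1$.

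\begin{theorem}
\label{thm:width}
For every $L$ there are $c,C>0$ with the following property. Let $\nu$ be regular, let $\xi$ and $s(\xi)$ be $L$-sub-Gaussian, and let $\sigma\le c\,d^{1/4}$. Let $B$ be any symmetric convex body inside the Euclidean ball of radius $\sqrt d/4$, and put $n_B=\sigma^2\omega(B)^2/d^2$.
\begin{enumerate}
\item If $n\ge Cn_B$, the mean classifier has $\E R_1\le0.01$ for every $\theta$ with $\norm\theta_2\ge\sqrt d$.
\item If $n\le c\,n_B/\log^2d$, every learner has $\E[R_0+R_1]\ge0.99$ for some $\theta$ with $\norm\theta_2\ge\sqrt d$. In particular, $\E R_1\ge0.495$.
\end{enumerate}
\end{theorem}

For $B=[-\eps,\eps]^d$, the condition on the radius is the assumption $\eps\le1/4$ of \cite[Theorem 5]{SSTTM}, and $n_B=\frac2\pi\eps^2\sigma^2$.

\section{Lower Bounds for the Location Model}
\label{sec:lower}
All our lower bounds follow from the next theorem, in which $\TV$ denotes the total variation distance between the laws of two random vectors.

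\begin{theorem}
\label{thm:core}
Let $\nu$ be regular, let $\sigma>0$, let $B$ be a symmetric convex body, and let $\theta\sim\N(0,A)$ with $A$ positive definite. Let $\phi:\R^d\to[0,\infty)$ be a convex function such that
\begin{equation}
\label{eq:admissible}
\phi(m)\ \ge\ \inf_{u\in B}\TV\big(\sigma\xi,\ \sigma\xi+2(m-\rho u)\big)\qquad\text{for all }m\in\R^d .
\end{equation}
Then every learner satisfies
\[
\E[R^+_{\eps_1}+R^-_{\eps_2}]\ \ge\ 1-\E\,\phi(AT),\qquad\text{where}\quad T=\frac1\sigma\sum_{j=1}^ny_j\,s(\xi_j)
\]
and $y_j,\xi_j$ are the labels and noise vectors of the training samples.
\end{theorem}

Condition~\eqref{eq:admissible} holds, for example, whenever $\phi\ge1$ outside $\rho B$. The theorem then says that robust learning is impossible while $AT$ stays well inside $\rho B$. The posterior does not appear in the bound, and all that remains is to estimate a sum of independent vectors. As in \cite{SSTTM}, the attack is a translation of each class that depends on neither the classifier nor the test point.

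The proof is in Appendix~\ref{app:lower}, and its idea is as follows. Fix the training set and draw two parameters $\theta,\theta'$ from the posterior, coupled in any way. The positive class under $\theta$ and the negative class under $\theta'$ differ by a translation by $\theta+\theta'$. If the midpoint $(\theta+\theta')/2$ lies in $\rho B$, the adversary can make these two distributions equal. So we look for a coupling of the posterior with itself whose midpoint is small.

Let $V$ be the gradient of the log-likelihood. We run two stationary Langevin diffusions for the posterior, driven by opposite Brownian motions. The noise cancels in their midpoint, and the Gaussian prior contributes a linear drift towards the origin. In the long run, the midpoint is therefore a weighted average of values of $AV$ at points distributed according to the posterior.

In general there is no uniform bound on $V$. For compactly supported noise, it blows up at the boundary of the posterior's support. But by Jensen's inequality, we only need the law of $V$ at a posterior draw. After averaging over the training set, a posterior draw has the same joint law with the data as the true parameter, and at the true parameter $V=-T$.

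\section{Upper Bounds for the Product Model}
\label{sec:upper}
We give an informal overview here and the proofs in Appendix~\ref{app:product}. A robust classifier does not have to estimate most coordinates of $\theta$. Suppose that it selects $k$ coordinates on which the average of $\theta_i$ exceeds $\rho$ by a constant. The sum of these coordinates has robust margin of order $k$ and noise of order $\sigma\sqrt k$. It is thus enough that $k\gg\sigma^2$, i.e., that the selected fraction is much larger than $d^{-1/2}$.

A coordinate is worth selecting when the score of its data is larger than $\rho$, and this can happen in two ways. First, many samples can each contribute a little. The probability of this is about $\exp(-\rho^2\sigma^2/(2nJ))$, which reaches $d^{-1/2}$ at $n=\rho^2\sigma^2/(J\log d)$. This is the mechanism behind Theorem~\ref{thm:upper}.

Second, a single sample can fall where the density is very steep. If $\tau(t)\approx t^{-\alpha}$, the probability of this is about $n\sigma^{-\alpha}$, which reaches $d^{-1/2}\approx\sigma^{-2}$ at $n\approx\sigma^{\alpha-2}$. The second mechanism needs fewer samples exactly when $\alpha<4$, which explains Theorem~\ref{thm:logconcave}.

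\section{Related Work}
We concentrate on work about the statistical cost of robustness and on the sources of our techniques.

\begin{itemize}
\item Schmidt et al.\ \cite{SSTTM} introduced the model, the parameter regime, and the strategy of conditioning on the sample and translating the two classes. They note that their bound passes to models that can simulate the Gaussian one. Our results do not need a Gaussian component in the noise. For Gaussian noise, Theorem~\ref{thm:subg} with unequal radii can also be obtained by a small change to their proof.

\item Bhagoji, Cullina, and Mittal \cite{BCM} characterize the optimal robust error by optimal transport. For Gaussian noise and a spherical Gaussian prior, they express the optimal error after $n$ samples as the Gaussian measure of an explicit set, for any norm. The Gaussian case of Theorems~\ref{thm:main} and~\ref{thm:upper} with equal radii can be derived from their formula, and we do not claim it as new. The idea of following a translation by a total variation bound is also theirs.

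\item Dan, Wei, and Ravikumar \cite{DWR} show that the minimax excess robust error scales as $d/n$ over Gaussian models with a fixed adversarial signal-to-noise ratio. Their result covers all norms, but their parameter set changes with the norm. Theorem~\ref{thm:width} keeps the parameter set fixed and measures the effect of the perturbation set. Carmon et al.\ \cite{Carmon} show that unlabeled data can replace the additional labeled samples in the Gaussian model.

\item Tsipras et al.\ \cite{Tsipras} give a distribution on which accuracy forces a large robust error, even with unlimited data. Their attack makes one class look like the other, as ours does when $\eps_2=0$. In Corollary~\ref{cor:phases}, an accurate and robust classifier exists, and the conflict is caused by the sample size.

\item Delgosha, Hassani, and Pedarsani \cite{DHP} study general i.i.d.\ noise under $\ell_0$-attacks when the data distribution is known. Bhattacharjee, Jha, and Chaudhuri \cite{BJC} separate robust from standard learning of linear classifiers on well-separated data.

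\item In the distribution-free setting, a line of work \cite{MHS,Montasser,HS} has shown that robust learning of VC classes is possible at the ordinary PAC rates. This is consistent with our bounds, which concern families of distributions on which standard learning is far easier than in the worst case.
\end{itemize}

\paragraph{Transport inequalities.}
Lemma~\ref{lem:coupling} is a form of the Gaussian transport-information inequality, whose quadratic case follows from \cite{OV}. Coupling two Langevin diffusions through one Brownian motion is a standard technique. The closest use we know is by Khudiakova, Maas, and Pedrotti \cite{KMP}, who bound the $W_\infty$ distance under a uniform bound on the relative score. We adapt their argument to convex costs and unbounded scores.

\paragraph{Classical tools.}
Theorem~\ref{thm:core} plays a role similar to that of the van Trees inequality in estimation \cite{GL}, but it depends on the whole law of the score. The truncation in Lemma~\ref{lem:tail} follows Fuk and Nagaev \cite{FN}, and the proof of Theorem~\ref{thm:upper} uses Cram\'er's exponential tilting. The prior in Theorem~\ref{thm:width} comes from a duality argument of Figiel and Tomczak-Jaegermann \cite{FT} together with Pisier's inequality \cite{Pisier}.

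\section{Discussion and Future Directions}
The gap found in \cite{SSTTM} is shared by a large class of noise distributions. Within this class, and for independent coordinates, the noise affects the sample threshold only through its Fisher information. The gap shrinks or disappears when single observations are occasionally very informative about single coordinates. This can happen for continuous, log-concave noise, and a linear classifier is enough to take advantage of it.

\paragraph{Future directions.}
Our results leave the following questions open.
\begin{description}
\item[Beyond log-concavity.] The sufficient conditions in Theorem~\ref{thm:logconcave} apply to every regular density, but our proof of necessity uses that the score is monotone. What is the right condition for oscillating densities?
\item[Constants for dependent noise.] Theorem~\ref{thm:main} allows dependent coordinates, while Theorem~\ref{thm:upper} does not. Which forms of dependence preserve the threshold?
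\item[The exact order for every norm.] A factor $\log^2d$ remains in Theorem~\ref{thm:width}. Is there a geometric parameter of $B$ that determines the sample complexity up to a constant?
\end{description}

\appendix

\section{Omitted proofs for the location model}
\subsection{Upper bounds}
We analyze the mean classifier. Write its weight vector as $w=\theta+z$ with $z=\frac\sigma n\sum_jy_j\xi_j$. For a test sample $x=y\theta+\sigma\xi$,
\[
y\ip{w,x}=\norm\theta_2^2+\Delta,\qquad \Delta=\ip{z,\theta}+\sigma y\ip{w,\xi}.
\]
Given $\theta$, the two terms of $\Delta$ are centered and uncorrelated. If $\xi$ has mean zero and covariance at most $L\cdot\Id$, then
\begin{equation}
\label{eq:delta}
\E[\Delta^2\mid\theta]\le2L\sigma^2\norm\theta_2^2+L^2\sigma^4d/n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:standard}]
By \eqref{eq:delta} with $L=1$, the variable $y\ip{w,x}$ has mean $d$ and variance at most $2d+2\sigma^2d+\sigma^4d/n$. Apply Chebyshev's inequality.
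\end{proof}

For general norms we use Talagrand's comparison inequality.

\begin{fact}[{\cite[Section 8.6]{Vershynin}}]
\label{fact:talagrand}
There is a universal constant $C_1$ such that $\E\norm X\le C_1\sqrt L\;\E\norm g$ for every $L$-sub-Gaussian vector $X\in\R^d$ and every norm, where $g\sim\N(0,\Id)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:width}, part 1]
Let $h(v)=\max_{u\in B}\ip{u,v}$, which is a norm. A robust error requires $y\ip{w,x}\le h(w)\le h(\theta)+h(z)$. Since $h(\theta)\le\norm\theta_2^2/4$, it requires $|\Delta|+h(z)\ge\frac34\norm\theta_2^2$. By \eqref{eq:delta} and $\norm\theta_2^2\ge d$,
\[
\E|\Delta|\le(2Lc^2+L^2c^4)^{1/2}\,\norm\theta_2^2 .
\]
The vector $z$ is $(L\sigma^2/n)$-sub-Gaussian, so Fact~\ref{fact:talagrand} gives
\[
\E h(z)\le C_1\sigma\omega(B)\sqrt{L/n}\le C_1\sqrt{L/C}\;\norm\theta_2^2 .
\]
Markov's inequality gives the claim for small $c$ and large $C$.
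\end{proof}

\subsection{Lower bounds}
\label{app:lower}
Lemma~\ref{lem:coupling} constructs the coupling, from which we deduce Theorem~\ref{thm:core}. Three choices of $\phi$ then give Theorems~\ref{thm:subg}, \ref{thm:main}, and~\ref{thm:width}.

\begin{lemma}
\label{lem:coupling}
Let $\gamma=\N(0,A)$ with $A$ positive definite. Let $\ell:\R^d\to[0,\infty)$ and $V:\R^d\to\R^d$ be measurable with $0<\int\ell\,d\gamma<\infty$. Suppose that there are nonnegative $\ell_k\in C_c^\infty(\R^d)$ with $\ell_k\to\ell$ and $\nabla\ell_k\to\ell V$ in $L^1(\gamma)$. Let $\pi$ be the probability measure proportional to $\ell\gamma$. Then there is a pair $(X,X')$ with both marginals equal to $\pi$ such that, for every convex $\phi:\R^d\to[0,\infty)$,
\[
\E\,\phi\Big(\frac{X+X'}2\Big)\le\int\phi(AV)\,d\pi .
\]
\end{lemma}

\begin{proof}
Passing to a subsequence, we may assume that $\ell_k$ and $\nabla\ell_k$ also converge almost everywhere. Let $\pi_k$ be the probability measure proportional to $(\ell_k+1/k)\gamma$, and let $V_k=\nabla\ell_k/(\ell_k+1/k)$. The field $V_k$ is smooth and compactly supported. Take a standard Brownian motion $W$ and an independent starting point $X_0=X_0'\sim\pi_k$, and solve
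\begin{align*}
dX_t&=\big(-X_t+AV_k(X_t)\big)\,dt+(2A)^{1/2}\,dW_t,\\
dX'_t&=\big(-X'_t+AV_k(X'_t)\big)\,dt-(2A)^{1/2}\,dW_t .
\end{align*}
The drift is globally Lipschitz and equals $A\nabla\log\pi_k$. Each process is thus a Langevin diffusion started from its invariant law, so $X_t\sim\pi_k$ and $X_t'\sim\pi_k$ for all $t$. The Brownian terms cancel in the midpoint $M_t=(X_t+X_t')/2$, and solving the resulting linear equation gives
\[
M_t=e^{-t}X_0+\int_0^te^{-(t-r)}\,\frac{AV_k(X_r)+AV_k(X_r')}{2}\,dr .
\]
The weights on the right have total mass one. By Jensen's inequality and $\phi\ge0$,
\begin{equation}
\label{eq:jensen}
\E\,\phi(M_t)\le e^{-t}\int\phi\,d\pi_k+\int\phi(AV_k)\,d\pi_k .
\end{equation}
Choose $t_k$ with $e^{-t_k}\int(1+\norm x_2)\,d\pi_k\le1/k$. Since $\pi_k\to\pi$ in total variation, the laws of $(X_{t_k},X'_{t_k})$ are tight. Let $(X,X')$ have the law of a subsequential weak limit. Both of its marginals are $\pi$.

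Suppose first that $\phi$ is Lipschitz, and take $t=t_k$ in \eqref{eq:jensen}. The first term on the right tends to zero. For the second term, there is a constant $C_\phi$ with
\[
0\le(\ell_k+1/k)\,\phi(AV_k)\le C_\phi\big(\ell_k+1/k+\norm{\nabla\ell_k}_2\big).
\]
The upper bound converges almost everywhere and in $L^1(\gamma)$. The middle expression converges almost everywhere to $\ell\,\phi(AV)$. On $\{\ell>0\}$ this follows from continuity, and on $\{\ell=0\}$ the upper bound tends to zero. The generalized dominated convergence theorem gives $\int\phi(AV_k)\,d\pi_k\to\int\phi(AV)\,d\pi$. Since $\phi$ is continuous and nonnegative, the left side of \eqref{eq:jensen} is lower semicontinuous under weak convergence. This proves the claim for Lipschitz $\phi$.

A general $\phi$ is the increasing limit, as $j\to\infty$, of the nonnegative convex Lipschitz functions $x\mapsto\inf_z\{\phi(z)+j\norm{x-z}_2\}$. Monotone convergence finishes the proof.
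\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
For a training set $S=((x_j,y_j))_{j\le n}$, define
\[
\ell_S(\theta)=\prod_{j=1}^np\Big(\frac{x_j-y_j\theta}\sigma\Big),\qquad
V_S(\theta)=-\frac1\sigma\sum_{j=1}^ny_j\,s\Big(\frac{x_j-y_j\theta}\sigma\Big).
\]
Let $\gamma=\N(0,A)$. Almost surely $0<\int\ell_S\,d\gamma<\infty$, and the posterior $\pi_S$ is proportional to $\ell_S\gamma$.

We first check the approximation hypothesis of Lemma~\ref{lem:coupling}. Choose nonnegative $p_k\in C_c^\infty$ with $p_k\to p$ in $W^{1,1}$, and define $\ell_{S,k}$ by replacing $p$ with $p_k$. The weak gradient of $p$ vanishes almost everywhere on $\{p=0\}$, so $\nabla p=ps$ almost everywhere. For fixed labels, consider
\[
\int\Big(|\ell_{S,k}(\theta)-\ell_S(\theta)|+\norm{\nabla\ell_{S,k}(\theta)-\ell_S(\theta)V_S(\theta)}_2\Big)\,dx_1\cdots dx_n .
\]
By translation, this integral does not depend on $\theta$. It tends to zero by the product rule, because tensor products of $L^1$-convergent sequences converge in $L^1$. Integrate it against $\gamma$, apply Fubini's theorem, and pass to a subsequence. This gives $\ell_{S,k}\to\ell_S$ and $\nabla\ell_{S,k}\to\ell_SV_S$ in $L^1(\gamma)$ for almost every $S$.

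Fix such an $S$ and let $f$ be the learner's output. For any $\theta,\theta'\in\R^d$ with midpoint $m$ and any $u\in B$,
\begin{align*}
R^+_{\eps_1}(f;\theta)+R^-_{\eps_2}(f;\theta')
&\ge\PP[f(\theta-\eps_1u+\sigma\xi)=-1]+\PP[f(-\theta'+\eps_2u+\sigma\xi)=+1]\\
&\ge1-\TV\big(\sigma\xi,\ \sigma\xi+2(m-\rho u)\big),
\end{align*}
because the two arguments of $f$ differ by $2(m-\rho u)$. By \eqref{eq:admissible}, the left side is at least $1-\phi(m)$. Averaging over the coupling from Lemma~\ref{lem:coupling} yields
\[
\int\big(R^+_{\eps_1}(f;\theta)+R^-_{\eps_2}(f;\theta)\big)\,d\pi_S(\theta)\ \ge\ 1-\int\phi(AV_S(\theta))\,d\pi_S(\theta).
\]
Now average over $S$. The pair $(\theta,S)$ then has its original joint law, under which $V_S(\theta)=-T$. The labels are symmetric and independent of the noise, so $-T$ has the same law as $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subg}]
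Put $v=nL/\sigma^2$ and $\lambda=\rho/v$, and let $\phi(m)=2e^{-\lambda\rho}\sum_i\cosh(\lambda m_i)$. This function is convex, nonnegative, and at least one outside $[-\rho,\rho]^d$, so it satisfies \eqref{eq:admissible}. Each $T_i$ is $v$-sub-Gaussian, and hence
\[
\E\,\phi(T)\le2d\,e^{-\lambda\rho+\lambda^2v/2}=2d\,e^{-\rho^2/(2v)}\le\delta .
\]
Apply Theorem~\ref{thm:core} with $A=\Id$.
\end{proof}

Near the threshold, many coordinates of $T$ leave the interval $[-\rho,\rho]$. The next lemma shows that the noise in the test point hides the excess.

\begin{lemma}
\label{lem:tail}
Assume the hypotheses of Theorem~\ref{thm:main} on $\nu$, with the tail bound $Kt^{-4}$ replaced by $Kt^{-\alpha}$ for some $\alpha>2$. There are $a,C>0$, depending only on $c_0,\rho,J,K,\alpha$, such that for $n\le\rho^2\sigma^2/(J\log d)$ every learner satisfies
\[
\E[R^+_{\eps_1}+R^-_{\eps_2}]\ge1-\frac C{\log d}-C\sqrt{n\,H(a\sigma)},
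\qquad H(t)=\max_i\E\big[s_i(\xi)^2\,\one\{|s_i(\xi)|>t\}\big].
\]
\end{lemma}

\begin{proof}
The value of $C$ may change from line to line. For every $v\in\R^d$,
\[
\TV(\xi,\xi+v)\le\frac12\int|\ip{\nabla p,v}|=\frac12\,\E|\ip{s(\xi),v}|\le\frac{\sqrt K}2\norm v_2 .
\]
Therefore \eqref{eq:admissible} holds for
\[
\phi(m)=\frac{\sqrt K}\sigma\Big(\sum_i(|m_i|-\rho)_+^2\Big)^{1/2}.
\]
This is a multiple of the Euclidean distance to the cube $[-\rho,\rho]^d$ and hence convex.

Let $\beta=\min\{1,(\alpha-2)/2\}$, so that $\E|s_i(\xi)|^{2+\beta}\le C$. Put $\lambda=(\log d)/\rho$ and $a=\rho\beta/8$, so that $e^{\lambda a}=d^{\beta/8}$. Fix $i$ and write $T_i=T'+T''$, where $T'$ collects the summands with $|s_i(\xi_j)|\le a\sigma$. Because of the random signs $y_j$, both parts are sums of independent symmetric variables. In particular,
\[
\E (T'')^2\le n\sigma^{-2}H(a\sigma).
\]
For $T'$ we use the inequality $\cosh z\le1+z^2/2+|z|^{2+\beta}e^{|z|}$, which gives
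\[
\log\E e^{\pm\lambda T'}\le\frac{nJ\lambda^2}{2\sigma^2}+Cn\Big(\frac\lambda\sigma\Big)^{2+\beta}d^{\beta/8}\le\frac{\log d}2+C .
\]
The last step uses the bound on $n$ and $\sigma^{-\beta}=O(d^{-\beta/4})$. Since $z_+^2\le e^z$ for all real $z$, and $e^{-\lambda\rho}=1/d$,
\[
\E(|T'|-\rho)_+^2\le\lambda^{-2}\,\E e^{\lambda(|T'|-\rho)}\le\frac C{\sqrt d\,\log^2d}.
\]
Finally, $(|T_i|-\rho)_+\le(|T'|-\rho)_++|T''|$. Summing over $i$ and using $\sigma^4=c_0^4d$, we get
\[
\big(\E\,\phi(T)\big)^2\le\frac{2Kd}{\sigma^2}\Big(\frac C{\sqrt d\,\log^2d}+\frac{nH(a\sigma)}{\sigma^2}\Big)\le C\Big(\frac1{\log^2d}+nH(a\sigma)\Big).
\]
Apply Theorem~\ref{thm:core} with $A=\Id$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every real random variable $Y$ satisfies
\begin{equation}
\label{eq:tailint}
\E\big[Y^2\one\{|Y|>t\}\big]=t^2\,\PP[|Y|>t]+2\int_t^\infty r\,\PP[|Y|>r]\,dr .
\end{equation}
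Hence $H(t)\le2Kt^{-2}$, and $nH(a\sigma)\le2K\rho^2/(a^2J\log d)$. Apply Lemma~\ref{lem:tail} with $\alpha=4$.
\end{proof}

For a general body $B$, we adapt the prior to the norm $\norm\cdot_B$ whose unit ball is $B$. We use Pisier's bound on the $K$-convexity constant of a $d$-dimensional normed space.

\begin{fact}[{\cite[Chapters 2 and 3]{Pisier}}]
\label{fact:pisier}
There is a universal constant $C_2$ such that the following holds for every norm on $\R^d$, $d\ge2$. Let $g\sim\N(0,\Id)$, let $F:\R^d\to\R^d$ be bounded and measurable, and let $U=\E[F(g)g^\top]$. Then
\[
\big(\E\norm{Ug}^2\big)^{1/2}\le C_2\log d\;\big(\E\norm{F(g)}^2\big)^{1/2}.
\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:width}, part 2]
Let $F(g)$ be a measurable maximizer of $\ip{u,g}$ over $u\in B$, and let $U=\E[F(g)g^\top]$. Then $\tr U=\omega(B)$, and Fact~\ref{fact:pisier} gives $\E\norm{Ug}_B\le C_2\log d$. The matrix $A_0=(UU^\top)^{1/2}$ has $\tr A_0\ge\tr U$, and $A_0g$ has the same law as $Ug$. Adding a small multiple of $\Id$ and rescaling, we obtain a positive definite $A$ with
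\[
\tr A=10^6d\qquad\text{and}\qquad\E\norm{Ag}_B\le\frac{C_3\,d\log d}{\omega(B)}
\]
for a universal constant $C_3$.

Let $\theta\sim\N(0,A)$ and take the radii $(1,0)$ or $(0,1)$, so that $\rho=1/2$. The function $\phi(m)=2\norm m_B$ satisfies \eqref{eq:admissible}. The vector $T$ is $(nL/\sigma^2)$-sub-Gaussian. Fact~\ref{fact:talagrand}, applied to the norm $v\mapsto\norm{Av}_B$, gives
\[
\E\,\phi(AT)\le2C_1C_3\,\frac{\sqrt{nL}}{\sigma}\cdot\frac{d\log d}{\omega(B)}\le2C_1C_3\sqrt{Lc}\le0.005
\]
for small $c$. Averaging Theorem~\ref{thm:core} over the two choices of radii yields $\E[R_0+R_1]\ge0.995$ under this prior.

It remains to discard short parameter vectors. If $a_1,\dots,a_d$ are the eigenvalues of $A$, then
\[
\PP[\norm\theta_2^2<d]\le e\,\E e^{-\norm\theta_2^2/d}=e\prod_i(1+2a_i/d)^{-1/2}\le e\,(1+2\cdot10^6)^{-1/2}<0.002 .
\]
Since $R_0+R_1\le2$, these vectors contribute less than $0.004$ to the expectation. So some $\theta$ with $\norm\theta_2\ge\sqrt d$ has $\E[R_0+R_1\mid\theta]\ge0.99$. The last claim follows from $R_0\le R_1$.
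\end{proof}

\section{Omitted proofs for the product model}
\label{app:product}
\subsection{Upper bounds}
Lemma~\ref{lem:select} turns a rule for selecting coordinates into a robust classifier. The proof of Theorem~\ref{thm:upper} and Lemma~\ref{lem:edge} then supply the two rules described in Section~\ref{sec:upper}. In this subsection we condition on the training labels, and all estimates are uniform in them. Each weight $w_i$ is computed by the same rule from the labels and the $i$-th coordinates of the training points, so the pairs $(w_i,\theta_i)$ are i.i.d.

\begin{lemma}
\label{lem:select}
Fix $b>\rho$. Suppose that $|w_i|\le1$, that $\mu=\E|w_i|>0$, and that $\E[w_i\theta_i]\ge b\mu$. Then the classifier
\[
f(x)=\sgn\Big(\ip{w,x}-\frac{\eps_2-\eps_1}2\norm w_1\Big)
\]
satisfies $\E[R^+_{\eps_1}+R^-_{\eps_2}]\le C/(\mu\sqrt d)$, where $C$ depends only on $b,\rho$, and $c_0$.
\end{lemma}

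\begin{proof}
We may assume $\mu\sqrt d\ge1$, since otherwise the claim holds with $C=2$. A perturbation of radius $\eps$ changes $\ip{w,x}$ by at most $\eps\norm w_1$. With the chosen offset, a robust error on a test point with label $y$ and noise $\xi$ therefore requires
\[
\sum_{i=1}^d\big(w_i\theta_i-\rho|w_i|+y\sigma w_i\xi_i\big)\le0 .
\]
For fixed $y$ the summands are i.i.d.\ with mean at least $(b-\rho)\mu$. Their second moment is at most
\[
\E\big[w_i^2(|\theta_i|+\rho)^2\big]+\sigma^2\,\E w_i^2\le C'\sqrt\mu+\sigma^2\mu ,
\]
by the Cauchy--Schwarz inequality and $|w_i|\le1$. Chebyshev's inequality bounds the probability of an error by
\[
\frac{C'\sqrt\mu+\sigma^2\mu}{d\,(b-\rho)^2\mu^2}
=\frac1{\mu\sqrt d}\cdot\frac{C'(\mu d)^{-1/2}+c_0^2}{(b-\rho)^2}.
\]
The claim follows because $\mu d\ge1$.
\end{proof}

The first rule uses a bounded substitute for the score, which exists by Huber's characterization of Fisher information.

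\begin{fact}[{\cite[Section 4.4]{Huber}}]
\label{fact:huber}
For every real random variable $\zeta$, the Fisher information $J\in(0,\infty]$ equals the supremum of $(\E\psi'(\zeta))^2/\E\psi(\zeta)^2$ over all compactly supported $C^1$ functions $\psi$ with $\E\psi(\zeta)^2>0$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Fact~\ref{fact:huber} and mollification, some $\psi\in C_c^\infty(\R)$ satisfies $\kappa(\E\psi'(\zeta))^2>\rho^2\,\E\psi(\zeta)^2$. If $\psi(\zeta)$ is almost surely constant, add a small multiple of $\tanh$, which preserves the strict inequality. After centering and rescaling, we obtain a bounded $\psi$ with two bounded derivatives and a number $J'$ such that
\[
\E\psi(\zeta)=0,\qquad\E\psi'(\zeta)=\E\psi(\zeta)^2=J',\qquad r:=\sqrt{\kappa J'}>\rho .
\]
Discard samples so that $n=\lceil\kappa\sigma^2/\log d\rceil$, and put $v=nJ'/\sigma^2=(r^2+o(1))/\log d$. For a coordinate $i$, define
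\[
Z=\frac1\sigma\sum_{j=1}^nU_j,\qquad U_j=y_j\,\psi(x_{ji}/\sigma).
\]
Given $\theta_i=t$, the $U_j$ are independent and uniformly bounded. By Taylor's theorem, uniformly in $t\in\R$,
\[
\E U_j=J't/\sigma+O(t^2/\sigma^2),\qquad\Var U_j=J'+O(|t|/\sigma).
\]
A bounded variable satisfies $\log\E e^{uU_j}=u\,\E U_j+\frac{u^2}2\Var U_j+O(|u|^3)$. For a fixed $b>0$, take $u=b/(v\sigma)=O((\log d)/\sigma)$ and sum over $j$. Uniformly in $t$, this gives
\begin{equation}
\label{eq:mgf}
\log\E\big[e^{bZ/v}\mid\theta_i=t\big]=\frac{b^2}{2v}+bt+O\Big(\frac{(1+t^2)\log^2d}\sigma\Big).
\end{equation}
Integrating over $t\sim\N(0,1)$ and using dominated convergence, we obtain
\[
G(b):=\E e^{bZ/v}=(1+o(1))\exp\Big(\frac{b^2}{2v}+\frac{b^2}2\Big).
\]

Now fix $b\in(\rho,r)$, and let $Q$ be the probability measure with density $e^{bZ/v}/G(b)$. By \eqref{eq:mgf} and dominated convergence, $\E_Q\theta_i\to b$ and $\E_Q\theta_i^2\to1+b^2$. Markov's inequality gives
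\[
Q[Z>r]\le e^{-(r-b)r/v}\,\frac{G(r)}{G(b)}=O\big(e^{-(r-b)^2/(2v)}\big)\to0 .
\]
Define the weight $w_i=e^{b(Z-r)/v}\,\one\{Z\le r\}\in[0,1]$. Then
\[
\mu=\E w_i=e^{-br/v}\,G(b)\,Q[Z\le r]=d^{-\frac12+\frac{(r-b)^2}{2r^2}+o(1)},
\]
so $\mu\sqrt d\to\infty$. Moreover, $\E[w_i\theta_i]/\mu=\E_Q[\theta_i\mid Z\le r]\to b$ by the Cauchy--Schwarz inequality. For large $d$, Lemma~\ref{lem:select} thus applies with $(b+\rho)/2$ in place of $b$, and the error tends to zero.
\end{proof}

The second rule selects a coordinate when a single observation falls in a steep tail.

\begin{lemma}
\label{lem:edge}
Fix $\eps>0$. There are $\lambda,C>0$, depending only on $\eps$ and $c_0$, with the following property. Suppose that some $z\in\R$ satisfies
\begin{equation}
\label{eq:steep}
q:=\PP[\zeta>z]>0\qquad\text{and}\qquad\PP[\zeta>z+u]\le q\,e^{-\lambda\sigma u}\quad\text{for all }u\ge0,
\end{equation}
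or that the same holds for $-\zeta$. Then there is a learner that outputs a linear classifier and satisfies
\[
\E R_\eps\le\frac C{\sqrt d\,\min\{nq,1\}} .
\]
\end{lemma}

\begin{proof}
Replacing each training pair $(x,y)$ by $(-x,-y)$ negates its noise and keeps $\theta$. So in constructing the weights we may assume \eqref{eq:steep} for $\zeta$. Let $g\sim\N(0,1)$, $b=\eps+1$, and $\lambda=2/\E(g-b)_+$. Let $y^*$ be a majority label, and keep $k=\min\{\lceil n/2\rceil,\lfloor1/q\rfloor\}$ samples with this label. Then $\frac12\min\{nq,1\}\le kq\le1$.

Set $w_i=y^*$ if one of the kept samples has $x_{ji}>\sigma z+b$, and $w_i=0$ otherwise. Given $y^*\theta_i=t$, each kept sample exceeds this threshold independently with probability $\PP[\zeta>z+(b-t)/\sigma]$. Therefore
\begin{align*}
\PP[w_i\ne0\mid y^*\theta_i=t]&\ge1-(1-q)^k\ge kq/2&&\text{for }t\ge b,\\
\PP[w_i\ne0\mid y^*\theta_i=t]&\le kq\,e^{-\lambda(b-t)}&&\text{for }t<b .
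\end{align*}
The variable $y^*\theta_i$ is standard Gaussian, and $ue^{-\lambda u}\le1/\lambda$ for $u\ge0$. With $\mu=\E|w_i|$, we conclude that
\[
\E[w_i\theta_i]-b\mu\ge kq\Big(\frac12\,\E(g-b)_+-\frac1\lambda\Big)=0
\qquad\text{and}\qquad
\mu\ge\frac{kq}2\,\PP[g\ge b].
\]
Apply Lemma~\ref{lem:select} with $\eps_1=\eps_2=\eps$.
\end{proof}

\begin{corollary}
\label{cor:edge}
Let $\zeta$ have a log-concave density $p$, and let $d$ be large. If $p$ has a jump, then $N(d)=1$. If $p$ is continuous and $\tau(\lambda\sigma)>0$, then
\begin{equation}
\label{eq:Nupper}
N(d)\le1+\frac{C'}{\sqrt d\;\tau(\lambda\sigma)},
\end{equation}
where $\lambda$ is as in Lemma~\ref{lem:edge} and $C'$ depends only on $\eps$ and $c_0$.
\end{corollary}

\begin{proof}
Put $t=\lambda\sigma$. Suppose first that $p$ is continuous. In the interior of the support we may take $s$ to be the right derivative of $\log p$, which is non-increasing. After replacing $\zeta$ by $-\zeta$ if necessary, $\PP[s(\zeta)<-t]\ge\tau(t)/2$. Let $z$ be the left endpoint of the interval $\{s<-t\}$, which is finite because $p$ is integrable. For $x>z$ and $u\ge0$ we have $p(x+u)\le e^{-tu}p(x)$. Integrating over $x>z$ gives \eqref{eq:steep} with $q\ge\tau(t)/2$. Lemma~\ref{lem:edge} now yields \eqref{eq:Nupper}.

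Next, suppose that $p$ has a jump. After a reflection, it is at the right endpoint $z_0$ of the support, where $p$ has a positive left limit. Let $z=z_0-1/(2t)$. Then $q=\Theta(1/t)$, and uniformly for $z\le x<z_0$,
\[
-\frac{d}{dx}\log\PP[\zeta>x]=\frac{p(x)}{\PP[\zeta>x]}=\frac{1+o(1)}{z_0-x}\ge t .
\]
This gives \eqref{eq:steep}. Since $q\sqrt d\to\infty$, Lemma~\ref{lem:edge} shows that one sample suffices.
\end{proof}

\subsection{Lower bounds}
We now combine Lemma~\ref{lem:tail} with Corollary~\ref{cor:edge}. A continuous log-concave density is bounded, unimodal, and locally Lipschitz in the interior of its support. It is therefore absolutely continuous with an integrable derivative, and the product density is regular. If $J<\infty$, the score of the product density has covariance $J\cdot\Id$. So Lemma~\ref{lem:tail} applies whenever $\tau(t)=O(t^{-\alpha})$ for some $\alpha>2$.

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
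We start with sufficiency in parts 1 and 2. Let $p$ be continuous. If $\tau(t)=O(t^{-4}\log t)$, then \eqref{eq:tailint} gives $H(a\sigma)=O((\log d)/\sqrt d)$. If $\tau(t)=O(t^{-\alpha})$ with $2<\alpha<4$, it gives $H(a\sigma)=O(d^{-(\alpha-2)/4})$. Let $n\le c\sqrt d/\log d$ in the first case and $n\le c\,d^{(\alpha-2)/4}$ in the second. For small $c$ and large $d$, Lemma~\ref{lem:tail} with $\eps_1=\eps_2=\eps$ shows that every learner has
\[
2\,\E R_\eps\ge1-o(1)-O(\sqrt c)\ge\tfrac12 .
\]
This proves both lower bounds on $N(d)$.

Conversely, either lower bound implies $N(d)\to\infty$. By Corollary~\ref{cor:edge}, the density is then continuous and
\[
\tau(\lambda c_0d^{1/4})=O\Big(\frac1{\sqrt d\,N(d)}\Big).
\]
The right side is $O((\log d)/d)$ in part 1 and $O(d^{-\alpha/4})$ in part 2. The function $\tau$ is non-increasing, and consecutive values of $\lambda c_0d^{1/4}$ have ratio tending to one. Hence $\tau(t)=O(t^{-4}\log t)$ and $\tau(t)=O(t^{-\alpha})$, respectively.

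Finally, if $\tau(t)=\Omega(t^{-\alpha})$ with $2\le\alpha<4$, then \eqref{eq:Nupper} gives $N(d)=O(d^{(\alpha-2)/4})$. This proves the last claim of part 2 and the first claim of part 3. The case of a jump is contained in Corollary~\ref{cor:edge}.
\end{proof}

\end{document}
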